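\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\OA}{\mathrm{OA}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{Exact tightness of the spark bound for any number of mutually unbiased bases}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The spark of a dictionary determines when sparse representations are unique. Gribonval and Nielsen bounded it from below for unions of $q+1$ orthonormal bases. Zhang and Ge showed that mutually unbiased bases attain this bound when $q$ is a power of $2$ and the dimension is an even power of $q$. In this paper, we remove both restrictions. For every $q\ge2$, the bound is attained by mutually unbiased bases of $\mathbb{R}^{k^2}$ whenever $k$ is a sufficiently large Hadamard order divisible by $q$, and the divisibility is necessary. Over $\mathbb{C}$, we determine all large dimensions in which mutually unbiased bases attain the bound. For large Hadamard orders $k$ not divisible by $q$, we determine the smallest spark of $q+1$ mutually unbiased bases of $\mathbb{R}^{k^2}$ to within $2$, and in many cases exactly.
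\end{abstract}

\section{Introduction}
A basic task in compressed sensing is to write a signal as a combination of few vectors from a redundant system. Let $\mathbb{K}$ be $\mathbb{R}$ or $\mathbb{C}$, and let $\|x\|_0$ count the nonzero entries of a vector $x$.
\begin{definition}
A dictionary in $\mathbb{K}^n$ is a matrix $D=[\phi_1,\dots,\phi_N]$ whose columns are unit vectors spanning $\mathbb{K}^n$.
\end{definition}
Given a signal $v$, one looks for the solution of $Dx=v$ that minimizes $\|x\|_0$. Two parameters are commonly used to decide whether a given solution is that one.
\begin{definition}
The mutual coherence and the spark of $D$ are, respectively,
\[\mu(D)=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|,\qquad \eta(D)=\min\{\|x\|_0:\ Dx=0,\ x\ne0\}.\]
\end{definition}
A solution with fewer than $\eta(D)/2$ nonzero entries is the unique sparsest one \cite{DE2003}. Since the coherence is much easier to compute than the spark, it is useful to bound the spark in terms of it. Every dictionary satisfies $\eta(D)\ge1+1/\mu(D)$ \cite{DE2003}, and a pair of orthonormal bases satisfies $\eta(D)\ge2/\mu(D)$ \cite{EB2002}. For a union of $q+1$ orthonormal bases, Gribonval and Nielsen \cite{GN2003} obtained
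\begin{align}\label{GN}
\eta(D)\ge\Big(1+\frac1q\Big)\frac1{\mu(D)},
\end{align}
and left open whether equality can occur for $q\ge2$.

Shen, Yu, Shen and Li \cite{SYSL2022} showed that it can when $q$ is a power of $2$, with examples in $\mathbb{R}^{q^2}$ and $\mathbb{R}^{q^4}$. For the same values of $q$ and every $e\ge1$, Zhang and Ge \cite{ZG2024} constructed $q+1$ orthonormal bases of $\mathbb{R}^{q^{2e}}$ with $\mu(D)=q^{-e}$ and $\eta(D)=q^e+q^{e-1}$. They also asked which dimensions and which numbers of bases allow equality in (\ref{GN}).

Two or more orthonormal bases of $\mathbb{K}^n$ always have $\mu(D)\ge1/\sqrt n$. Equality holds exactly when the bases are \emph{mutually unbiased}, that is, when all inner products between different bases have modulus $1/\sqrt n$. The dictionaries of \cite{SYSL2022,ZG2024} are of this optimal kind, and we study the question within this class.
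\begin{problem}\label{problem}
For which $n$ and $q$ can a union of $q+1$ mutually unbiased bases of $\mathbb{K}^n$ attain (\ref{GN})? When it cannot, how small can its spark be?
\end{problem}

Call $k$ a \emph{Hadamard order} if a real Hadamard matrix of order $k$ exists. Throughout the paper, $C$ is an absolute constant. Our main result applies to every number of bases.
\begin{theorem}\label{thm1}
For every integer $q\ge2$ there is a number $k_0(q)$ with the following property. If $k\ge k_0(q)$ is a Hadamard order divisible by $q$, then there is a union $D$ of $q+1$ orthonormal bases of $\mathbb{R}^{k^2}$ with
\[\mu(D)=\frac1k,\qquad \eta(D)=k+\frac kq.\]
The condition $k\ge k_0(q)$ can be replaced by $k\ge Cq^{31}$ if $4\nmid q$ or $k/q$ is even. It can be dropped if $k$ is a power of $2$.
\end{theorem}
The theorem of Zhang and Ge is the case $q=2^r$, $k=q^e$. For $q=2^r$, Theorem~\ref{thm1} gives every dimension $4^m$ with $m\ge r$, whether or not $r$ divides $m$. For arbitrary $q$ it gives infinitely many dimensions, since $p+1$ is a Hadamard order for every prime $p\equiv-1\pmod{4q}$ \cite{P1933}. The next result shows how close this is to a full classification.
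\begin{theorem}\label{thm2}
Let $q\ge2$.
\begin{enumerate}
\item If a union of $q+1$ mutually unbiased bases of $\mathbb{K}^n$ attains (\ref{GN}), then $n=k^2$ for an integer $k$ divisible by $q$. If moreover $\mathbb{K}=\mathbb{R}$ and $q\ge3$, then $4\mid k$.
\item Let $n\ge Cq^{30}$. Some union of $q+1$ mutually unbiased bases of $\mathbb{C}^n$ attains (\ref{GN}) if and only if $n=k^2$ for an integer $k$ divisible by $q$.
\end{enumerate}
\end{theorem}
Thus, over $\mathbb{C}$, the first question of Problem~\ref{problem} is settled for each $q$ apart from finitely many $n$. Over $\mathbb{R}$ and for $q\ge3$, Theorems~\ref{thm1} and~\ref{thm2} settle it in the same sense if the Hadamard conjecture holds. That conjecture is open (see \cite{EKLO2026}), and none of our theorems assumes it. Some dependence on Hadamard matrices is unavoidable, because two unbiased bases of $\mathbb{R}^n$ already give a Hadamard matrix of order $n$.

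For the second question, let $\eta_{\min}(n,q)$ be the smallest spark of a union of $q+1$ mutually unbiased bases of $\mathbb{R}^n$.
\begin{theorem}\label{thm3}
Let $q\ge2$, and let $k$ be a Hadamard order with $k\ge Cq^{31}$, or a power of $2$ with $k\ge4q^2$. Put $L=k+\lceil k/q\rceil$. Then
\[L\le\eta_{\min}(k^2,q)\le L+2.\]
If $q$ does not divide $k/2+1$, then $\eta_{\min}(k^2,q)=L$ when $L$ is even, and $\eta_{\min}(k^2,q)\le L+1$ when $L$ is odd.
\end{theorem}
For example, the smallest spark of six mutually unbiased bases of $\mathbb{R}^{256^2}$ is exactly $308$. We do not know the exact value in the cases where the two bounds differ.

As in \cite{SYSL2022}, our bases come from the construction of Wocjan and Beth \cite{WB2005}, which combines an orthogonal array with Hadamard matrices. The null vectors of \cite{SYSL2022} arise from pairwise cancellation in arrays over fields of characteristic $2$. The idea of cancelling sparse combinations of Hadamard vectors inside a design appears in the work of Bryant, Colbourn, Horsley and \'O Cath\'ain \cite{BCHO2017}. We combine these ideas to reduce the problem to the existence of large arcs in orthogonal arrays, and most of our work is to construct such arcs for every $q$. The largest ones are analogues of the arcs of Korchm\'aros and Mazzocca \cite{KM1990} in planes of even order.

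Section~\ref{pre} collects facts about Hadamard matrices and orthogonal arrays. Theorem~\ref{thm1} is proved in Section~\ref{proof1}, and Theorems~\ref{thm2} and~\ref{thm3} are proved in Section~\ref{proof2}.

\section{Preliminaries}\label{pre}
From now on $q\ge2$, $d=q+1$, and $[m]=\{1,\dots,m\}$. We need (\ref{GN}) over both fields, so we recall its proof.
\begin{lemma}\cite{GN2003}\label{lemGN}
Inequality (\ref{GN}) holds for every union $D=[B_1,\dots,B_d]$ of $d$ orthonormal bases of $\mathbb{K}^n$.
\end{lemma}
\begin{proof}
Suppose that $\sum_iB_ix_i=0$, where the numbers $T_i=\|x_i\|_1$ have sum $1$. From $x_i=-\sum_{j\ne i}B_i^*B_jx_j$ we get $T_i\le\mu(D)\|x_i\|_0(1-T_i)$, and in particular $T_i<1$. By convexity,
\[\mu(D)\sum_i\|x_i\|_0\ge\sum_i\frac{T_i}{1-T_i}\ge\frac d{d-1}.\qedhere\]
\end{proof}

A Hadamard matrix of order $k$ over $\mathbb{K}$ is a matrix $H\in\mathbb{K}^{k\times k}$ with entries of modulus $1$ and $H^*H=kI$. A Hadamard order greater than $2$ is divisible by $4$. For a divisor $t$ of $k$, we say that $H$ has \emph{type $t$} if the sum of some $t$ of its columns has $k/t$ entries equal to $t$ and all other entries equal to $0$.
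\begin{lemma}\label{lemH}
Let $t\mid k$. A Hadamard matrix of order $k$ and type $t$ over $\mathbb{K}$ exists in each of the following cases:
\begin{enumerate}
\item $\mathbb{K}=\mathbb{R}$, $k$ is a Hadamard order and $t\in\{1,2\}$;
\item $\mathbb{K}=\mathbb{R}$ and $k=2^m$;
\item $\mathbb{K}=\mathbb{C}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, negate rows so that the first column consists of ones, and take the first $t$ columns. In the other cases, use the character table of $\mathbb{Z}_2^m$ or $\mathbb{Z}_k$, and take the $t$ characters that are trivial on a subgroup of order $k/t$.
\end{proof}

\begin{definition}
An orthogonal array $\OA_\lambda(g,k)$ is an array with $\lambda k^2$ rows and $g$ columns, with a set of $k$ symbols for each column, in which any two columns contain each pair of their symbols in exactly $\lambda$ rows. We omit $\lambda$ when $\lambda=1$. A \emph{$c$-arc} is a choice of $c$ marked symbols for each column such that no row contains more than two marked symbols.
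\end{definition}
Symbols of different columns are regarded as different. A $c$-arc contains a $c'$-arc for each $c'\le c$, and it remains an arc when columns are deleted. A \emph{subarray of order $h$} of an $\OA(g,k)$ is a set of $h^2$ rows forming an $\OA(g,h)$ on subsets of the symbols. Any single row is a subarray of order $1$.

\begin{lemma}\cite{B1983}\label{lemBeth}
There is a positive integer $C_0$ such that, for every $x\ge C_0$, there exist at least $x^{1/15}$ mutually orthogonal Latin squares of order $x$.
\end{lemma}
The exponent obtained in \cite{B1983} is in fact $1/14.8$. We fix
\[\nu=C_0q^{15},\qquad C=4C_0^2.\]
A set of $q$ mutually orthogonal Latin squares of order $x$ is equivalent to an $\OA(q+2,x)$, which gives the following corollary.
\begin{corollary}\label{corOA}
An $\OA(d+1,x)$, and hence an $\OA(d,x)$, exists for every integer $x\ge\nu$.
\end{corollary}

The next lemma describes the classical conic and hyperoval in the language of arrays.
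\begin{lemma}\label{lemconic}
For every prime power $Q$ there is an $\OA(Q+1,Q)$ whose first $Q$ columns have a $1$-arc. If $Q$ is even, the whole array has a $1$-arc.
\end{lemma}
\begin{proof}
Index the rows by $(x,y)\in\mathbb{F}_Q^2$. Put $y+ax$ in column $a\in\mathbb{F}_Q$, and put $x$ in the last column. Any two entries determine the row. Mark $a^2$ in column $a$. This is an arc, since $a^2=y+ax$ has at most two solutions $a$. If $Q$ is even and $x=0$, there is only one solution, so we may also mark $0$ in the last column.
\end{proof}

\begin{lemma}\label{lemprod}
If an $\OA(g,x)$ has a $c$-arc on some set of its columns and an $\OA(g,y)$ exists, then some $\OA(g,xy)$ has a $cy$-arc on the same set of columns.
\end{lemma}
\begin{proof}
For each row $(u_i)_i$ of the first array and each row $(v_i)_i$ of the second, take the row $((u_i,v_i))_i$. Mark a pair when its first component is marked.
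\end{proof}

We also use Wilson's construction \cite{W1974} in a weighted form (see \cite{BR1982}). We include the proof in order to follow the marked symbols through it.
\begin{lemma}\label{lemW}
Let $1\le u\le v$. Suppose that $\mathcal M$ is an $\OA(d+1,v)$, $\mathcal A$ is an $\OA(d,M)$, $\mathcal B$ is an $\OA(d,M+N)$ with a subarray of order $N$, and $\mathcal C$ is an $\OA(d,Nu)$.
\begin{enumerate}
\item If the first $d$ columns of $\mathcal M$ have a $c$-arc, then some $\OA(d,Mv+Nu)$ has an $Mc$-arc.
\item Suppose that $\mathcal A$ has an $m$-arc, that $\mathcal B$ has an $(m+h)$-arc with exactly $h$ marked symbols of each column in the subarray, and that $\mathcal C$ has an $hu$-arc. Then some $\OA(d,Mv+Nu)$ has an $(mv+hu)$-arc.
\end{enumerate}
\end{lemma}
\begin{proof}
Let each column of $\mathcal M$ have symbol set $[v]$. The symbol set of column $i$ of the new array is a disjoint union of sets $X_{i,x}$ $(x\in[v])$ of size $M$ and sets $Y_{i,y}$ $(y\in[u])$ of size $N$.

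Consider a row $(x_1,\dots,x_d,y)$ of $\mathcal M$. If $y>u$, place a copy of $\mathcal A$ on the sets $X_{i,x_i}$. If $y\le u$, place a copy of $\mathcal B$ on the sets $X_{i,x_i}\cup Y_{i,y}$ with its subarray on the sets $Y_{i,y}$, and delete the rows of the subarray. After doing this for every row of $\mathcal M$, place one copy of $\mathcal C$ on the sets $\bigcup_yY_{i,y}$.

Let $i\ne j$. A pair in $X_{i,x}\times X_{j,x'}$ or in $X_{i,x}\times Y_{j,y}$ determines a unique row of $\mathcal M$, and occurs exactly once, in the copy belonging to that row. A pair in $Y_{i,y}\times Y_{j,y'}$ occurs exactly once, in $\mathcal C$. So we have an orthogonal array.

For the first claim, mark all of $X_{i,x}$ whenever $x$ is marked in column $i$ of $\mathcal M$. A new row has no more marks than the row of $\mathcal M$ it comes from, and the rows of $\mathcal C$ have none. For the second claim, mark $m$ symbols of each $X_{i,x}$ and $h$ symbols of each $Y_{i,y}$, and place every copy so that its marks agree with these.
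\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{proof1}
We first show how an arc produces a linear dependence among mutually unbiased bases.
\begin{lemma}\label{lemdict}
Let $k=at$. Suppose that there exist a Hadamard matrix $H$ of order $k$ and type $t$ over $\mathbb{K}$, an $\OA(d,k)$ with a $c$-arc, and a nonempty $a$-regular $d$-partite simple graph $G$ whose parts have size at most $c$. Then there is a union $D$ of $d$ mutually unbiased bases of $\mathbb{K}^{k^2}$ with $\eta(D)\le t|V(G)|$.
\end{lemma}
\begin{proof}
Index the standard basis $\{e_\rho\}$ of $\mathbb{K}^{k^2}$ by the rows of the array. For a symbol $\ell$, let $R_\ell$ be the set of the $k$ rows containing it. Given bijections $\pi_\ell:R_\ell\to[k]$ and signs $\varepsilon_\ell:R_\ell\to\{1,-1\}$, define
\[b_{\ell,j}=\frac1{\sqrt k}\sum_{\rho\in R_\ell}\varepsilon_\ell(\rho)H_{\pi_\ell(\rho),j}\,e_\rho,\qquad j\in[k].\]
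Let $B_i$ consist of the vectors $b_{\ell,j}$ for which $\ell$ is a symbol of column $i$. The sets $R_\ell$ of one column are disjoint and $H^*H=kI$, so $B_i$ is an orthonormal basis. If $\ell$ and $\ell'$ belong to different columns, then $R_\ell\cap R_{\ell'}$ consists of a single row $\rho(\ell,\ell')$, and so $|\langle b_{\ell,j},b_{\ell',j'}\rangle|=1/k$. Thus $B_1,\dots,B_d$ are mutually unbiased for every choice of bijections and signs.

Choose $J,A\subseteq[k]$ with $|J|=t$ and $|A|=a$ such that the columns of $H$ indexed by $J$ sum to $t$ times the indicator vector of $A$. Identify the $i$-th part of $G$ with a set of marked symbols of column $i$. Fix a vertex $\ell$. As $\ell'$ runs over its neighbours, the $a$ rows $\rho(\ell,\ell')$ are distinct, because no row contains three marked symbols. Choose $\pi_\ell$ to map these rows onto $A$. Set $\varepsilon_\ell(\rho(\ell,\ell'))$ equal to $1$ if the column of $\ell$ precedes that of $\ell'$, and to $-1$ otherwise. Make all other choices arbitrarily. Then
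\[\sum_{\ell\in V(G)}\sum_{j\in J}b_{\ell,j}=\frac t{\sqrt k}\sum_{\ell\in V(G)}\sum_{\ell'\sim\ell}\varepsilon_\ell(\rho(\ell,\ell'))\,e_{\rho(\ell,\ell')}=0,\]
since each edge contributes two opposite terms.
\end{proof}

\begin{corollary}\label{coreq}
Let $k=qct$. If there exist a Hadamard matrix of order $k$ and type $t$ over $\mathbb{K}$ and an $\OA(d,k)$ with a $c$-arc, then some union $D$ of $q+1$ orthonormal bases of $\mathbb{K}^{k^2}$ has $\mu(D)=1/k$ and $\eta(D)=k+k/q$.
\end{corollary}
\begin{proof}
The complete $d$-partite graph with parts of size $c$ is $qc$-regular. Lemma~\ref{lemdict} gives $\eta(D)\le tc(q+1)=k+k/q$, and Lemma~\ref{lemGN} gives the reverse inequality.
\end{proof}

For a general Hadamard order, Lemma~\ref{lemH} provides the types $2$ and $1$. They call for a $k/(2q)$-arc and a $k/q$-arc, respectively. We begin with the smaller arcs.
\begin{lemma}\label{lemhalf}
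For every integer $k\ge Cq^{31}$ there is an $\OA(d,k)$ with a $\lceil k/(2q)\rceil$-arc.
\end{lemma}
\begin{proof}
By Bertrand's postulate there is a prime $p$ with $d\le p\le2q-1$. Write
\[k=\nu px+u,\qquad \nu\le u<\nu(p+1),\]
with integers $x$ and $u$. Since $k\ge4q\nu^2$, we have $k-\nu\ge2p\nu^2$, and hence $x\ge2\nu\ge2q$. It follows that $u\le px$ and $u\le\nu x$.

By Lemma~\ref{lemconic}, Corollary~\ref{corOA} and Lemma~\ref{lemprod}, there is an $\OA(d+1,px)$ whose first $d$ columns have an $x$-arc. Apply part 1) of Lemma~\ref{lemW} to it, with $v=px$, $M=\nu$ and $N=1$. The required arrays of orders $\nu$, $\nu+1$ and $u$ exist by Corollary~\ref{corOA}. We obtain an $\OA(d,k)$ with a $\nu x$-arc. This suffices, since $k\le(p+1)\nu x\le2q\nu x$.
\end{proof}

Now we turn to $k/q$-arcs. These are as large as possible, because a marked symbol of a $c$-arc meets the $qc$ marked symbols of the other columns in distinct rows. Call a positive integer $s$ \emph{good} if some $\OA(d,qs)$ has an $s$-arc. By Corollary~\ref{corOA} and Lemma~\ref{lemprod},
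\begin{align}\label{mult}
\text{if $s$ is good and $x\ge\nu$, then $sx$ is good.}
\end{align}
We shall prove that all large integers are good when $q$ is even. The plan follows Wilson's existence theory for block designs \cite{W1975}: solve the problem for a large index $\lambda$ by means of a signed solution, reduce the index to one, and finish with a recursive construction.

\begin{lemma}\label{lemindex}
Let $q$ be even. For every sufficiently large $\lambda$ there is an $\OA_\lambda(d,q)$ with a $1$-arc.
\end{lemma}
\begin{proof}
Let $Z=[q-1]$ and $\Sigma=\{0\}\cup Z$. The marked symbol will be $0$. Let $W$ be the set of words in $\Sigma^d$ having either no zeros or exactly two. Say that $f:W\to\mathbb{Z}$ has index $\lambda$ if
\[\sum_{w\in W:\ w_i=\alpha,\ w_j=\beta}f(w)=\lambda\qquad\text{for all }i\ne j\text{ and }\alpha,\beta\in\Sigma.\]
A nonnegative $f$ of index $\lambda$ gives the required array, with $w$ repeated $f(w)$ times.

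We first find a positive function of some index. Choose a random word as follows. Each $2$-subset of $[d]$ is its set of zeros with probability $1/q^2$, and it has no zeros with the remaining probability $(q-1)/(2q)$. Its other entries are independent and uniform in $Z$. Then $\Pr(w_i=0)=1/q$ and $\Pr(w_i=w_j=0)=1/q^2$, so $(w_i,w_j)$ is uniform on $\Sigma^2$. Every word of $W$ has positive rational probability. Clearing denominators gives an everywhere positive $f_0:W\to\mathbb{Z}$ of some index $\lambda_0$.

Next we find a function $f_1$ of index $1$, allowing negative values. Since $q$ is even, for each $l\in[d]$ the edges of the complete graph on $[d]\setminus\{l\}$ split into $q-1$ perfect matchings. Label these matchings by $Z$. For each pair $\{i,j\}\subseteq[d]$, let $w^{ij}$ be the word with zeros in positions $i$ and $j$ whose entry in any other position $l$ is the label of the edge $ij$ in the $l$-th graph. Give each of these words weight $1$. In any two positions, they contain each of the pairs $(0,0)$, $(0,\alpha)$ and $(\alpha,0)$, where $\alpha\in Z$, exactly once.

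For $l<l'$ and $\alpha,\beta\in Z$, let $g_{ll'}(\alpha,\beta)$ be $1$ minus the number of words $w^{ij}$ having $(\alpha,\beta)$ in positions $l,l'$. It remains to put integer weights on $Z^d$ whose totals in positions $l,l'$ are given by the matrix $g_{ll'}$, for all $l<l'$. Exactly $q/2$ words $w^{ij}$ have $\alpha$ in position $l$, and exactly one of them has $0$ in position $l'$. Hence every row sum of $g_{ll'}$ equals
\[(q-1)-(q/2-1)=q/2,\]
and by symmetry so does every column sum. Give each constant word $(\alpha,\dots,\alpha)\in Z^d$ weight $q/2$. What is still needed in positions $l,l'$ is the integer matrix $g_{ll'}-\frac q2I$, whose row and column sums vanish. It is therefore an integer combination of the matrices
\[E_{\alpha\beta}-E_{\alpha1}-E_{1\beta}+E_{11},\]
where the $E_{\alpha\beta}$ are the matrix units. To produce one such matrix, take the four words with $(\alpha,\beta)$, $(\alpha,1)$, $(1,\beta)$, $(1,1)$ in positions $l,l'$ and $1$ elsewhere, with weights $1,-1,-1,1$. Their contribution to every other pair of positions is zero. Adding all these weights gives $f_1$.

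Finally, write $\lambda=x\lambda_0+y$ with $0\le y<\lambda_0$. Then $xf_0+yf_1$ has index $\lambda$, and it is nonnegative once $x\ge\lambda_0\max_w|f_1(w)|$.
\end{proof}

The next lemma reduces the index to one by block spreading \cite{W1975,Bl1995}. We arrange in addition that a prescribed subarray survives.
\begin{lemma}\label{lemspread}
Let $q$ be even.
\begin{enumerate}
\item The integer $p^d$ is good for every sufficiently large prime $p$.
\item Let $h$ be good. For every sufficiently large prime $p$, there is an $\OA(d,qp^d)$ with a $p^d$-arc and a subarray of order $qh$ that has exactly $h$ marked symbols in each column.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p>d$, let $F=\mathbb{F}_{p^d}$, and let $\Tr:F\to\mathbb{F}_p$ be the trace. Choose distinct $\theta_1,\dots,\theta_d\in F$ such that, for each $j$, the elements $1/(\theta_i-\theta_j)$ with $i<j$ are linearly independent over $\mathbb{F}_p$. This can be done one element at a time. Indeed, for $j\ge2$ and each nonzero $(c_i)\in\mathbb{F}_p^{j-1}$, the rational function $\sum_{i<j}c_i/(\theta_i-X)$ is nonzero and has at most $j-2$ zeros in $F$. Together with $\theta_1,\dots,\theta_{j-1}$, this excludes at most $(j-1)p^{j-1}<p^d$ values of $\theta_j$.

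For $z\in F^d$ and $i<j$, define
\[\kappa_{ij}(z)=\Tr\Big(\frac{z_i-z_j}{\theta_i-\theta_j}\Big).\]
The $\binom d2$ values $\kappa_{ij}(z)\in\mathbb{F}_p$ can be prescribed arbitrarily. To see this, choose $z_1,z_2,\dots$ in turn, and note that the functionals $z_j\mapsto\Tr(z_j/(\theta_i-\theta_j))$ with $i<j$ are linearly independent.

Let $\mathcal R$ be an $\OA_p(d,q)$ on $\Sigma=\{0,\dots,q-1\}$ with at most two zeros in each row. It exists for large $p$ by Lemma~\ref{lemindex}. Repeated rows are treated as different rows. By the previous paragraph, we can assign a vector $z(w)\in F^d$ to each row $w$ so that the following condition holds.
\begin{itemize}
\item[$(*)$] For all $i<j$ and $\alpha,\beta\in\Sigma$, the $p$ rows $w$ with $(w_i,w_j)=(\alpha,\beta)$ have distinct values $\kappa_{ij}(z(w))$.
\end{itemize}
Given any assignment satisfying $(*)$, form the array with symbol set $\Sigma\times F$ and rows
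\begin{align}\label{lift}
\big((w_i,\ z_i(w)+x+\theta_iy)\big)_{i\in[d]},\qquad w\in\mathcal R,\quad x\in F,\quad y\in\ker\Tr.
\end{align}
If such a row has $(\alpha,\xi)$ in column $i$ and $(\beta,\xi')$ in column $j$, then $(w_i,w_j)=(\alpha,\beta)$ and
\[\frac{\xi-\xi'}{\theta_i-\theta_j}=\frac{z_i(w)-z_j(w)}{\theta_i-\theta_j}+y.\]
By $(*)$, there is exactly one such $w$ for which this equation has a solution $y\in\ker\Tr$. The equation then determines $y$, and $\xi$ determines $x$. So (\ref{lift}) is an $\OA(d,qp^d)$. Marking $\{0\}\times F$ in each column gives a $p^d$-arc, which proves the first claim.

For the second claim, let $\mathcal S$ be an $\OA(d,qh)$ with an $h$-arc. Name its symbols $\Sigma\times[h]$, with $\{0\}\times[h]$ marked. Keeping only first components turns $\mathcal S$ into an $\OA_{h^2}(d,q)$ with at most two zeros in each row. For large $p$, we form $\mathcal R$ by adjoining to it an $\OA_{p-h^2}(d,q)$ from Lemma~\ref{lemindex}.

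Choose maps $\tau_1,\dots,\tau_d:[h]\to F$ such that, for all $i<j$, the map
\[(r,r')\longmapsto\Tr\Big(\frac{\tau_i(r)-\tau_j(r')}{\theta_i-\theta_j}\Big)\]
is injective on $[h]^2$. If all values $\tau_i(r)$ are chosen independently and uniformly, two given distinct pairs have the same image with probability $1/p$. So suitable maps exist when $p>d^2h^4$. In particular, each $\tau_i$ is injective.

If $w$ comes from the row $((w_i,r_i))_i$ of $\mathcal S$, set $z(w)=(\tau_i(r_i))_i$. For fixed $i<j$ and $\alpha,\beta$, the $h^2$ rows of this kind with $(w_i,w_j)=(\alpha,\beta)$ have distinct pairs $(r_i,r_j)$, and hence distinct values of $\kappa_{ij}$. Allot the other $p-h^2$ values bijectively to the adjoined rows with $(w_i,w_j)=(\alpha,\beta)$. For each adjoined row, choose $z(w)$ to realize all the values allotted to it. Then $(*)$ holds. The rows of (\ref{lift}) with $x=y=0$ and $w$ coming from $\mathcal S$ form a copy of $\mathcal S$ on the symbol sets $\Sigma\times\tau_i([h])$. This is the required subarray.
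\end{proof}

\begin{lemma}\label{lemfull}
If $q$ is even, then every sufficiently large integer $s$ is good.
\end{lemma}
\begin{proof}
By Lemma~\ref{lemspread}, there are distinct primes $p_0,p_1$ such that $h=p_0^d$ and $p_1^d$ are good. By Dirichlet's theorem, there are arbitrarily large primes $p\equiv p_0\pmod{p_1^d}$. Fix one for which part 2) of Lemma~\ref{lemspread} applies and $m=p^d-h$ is at least $\nu p_1^d$. Since $p_1^d\mid m$, the integer $m$ is good by (\ref{mult}). Also $\gcd(m,h)=1$.

Let $s\ge(m+h)(\nu+m)$. Choose $u$ with $\nu\le u<\nu+m$ and $hu\equiv s\pmod m$, and write $s=mv+hu$. Then $v\ge\nu+m>u$. An $\OA(d+1,v)$ exists by Corollary~\ref{corOA}, and $hu$ is good by (\ref{mult}). Apply part 2) of Lemma~\ref{lemW} with $M=qm$ and $N=qh$, taking for $\mathcal B$ the array from part 2) of Lemma~\ref{lemspread}. The result is an $\OA(d,qs)$ with an $s$-arc.
\end{proof}

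\begin{proof}[Proof of Theorem \ref{thm1}]
Let $k$ be a Hadamard order divisible by $q$. In each case below we apply Corollary~\ref{coreq} over $\mathbb{R}$, with a Hadamard matrix from Lemma~\ref{lemH}.

If $k$ is a power of $2$, then any $d$ columns of the array in Lemma~\ref{lemconic} with $Q=k$ have a $1$-arc. Take $c=1$ and $t=k/q$.

If $k\ge Cq^{31}$ and $k/q$ is even, use Lemma~\ref{lemhalf} and take $c=k/(2q)$ and $t=2$. Since $4\mid k$, this case covers every $q$ with $4\nmid q$.

It remains to treat large $k$ with $k/q$ odd. Then $4\mid q$, so $k/q$ is good by Lemma~\ref{lemfull} once $k$ is large enough in terms of $q$. Take $c=k/q$ and $t=1$.
\end{proof}

\section{Proofs of Theorems \ref{thm2} and \ref{thm3}}\label{proof2}
The condition $4\mid k$ in Theorem~\ref{thm2} is a known restriction on real mutually unbiased bases \cite{BSTW2005}. We include its short proof.

\begin{proof}[Proof of Theorem \ref{thm2}]
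Suppose that mutually unbiased bases attain (\ref{GN}). Then $\sqrt n=q\eta(D)/(q+1)$ is rational, so it is an integer $k$. Moreover, $k/q=\eta(D)-k$ is an integer.

Now let $\mathbb{K}=\mathbb{R}$ and $q\ge3$. We may assume that one of the bases is the standard basis. After multiplication by $k$, the vectors of the other bases have entries $\pm1$. Two of them are orthogonal, so $n$ and $k$ are even. Take such vectors $u,v,w$ from three different bases. Then
\[k^2+\langle u,v\rangle+\langle u,w\rangle+\langle v,w\rangle=\sum_{i=1}^n(1+u_iv_i)(1+u_iw_i)\equiv0\pmod4.\]
Each of the three inner products is $\pm k$, so the left side is an odd multiple of $k$. Hence $4\mid k$.

For the second claim, only sufficiency remains. Let $n=k^2\ge Cq^{30}$ with $q\mid k$. Then $k\ge\nu$, so an $\OA(d,k)$ exists. We find a $1$-arc in it greedily. When symbols have been marked in $j\le q$ columns, at most $\binom j2<k$ rows contain two marks, and we mark a symbol of the next column that lies in none of these rows. Now apply Corollary~\ref{coreq} over $\mathbb{C}$ with $c=1$ and $t=k/q$, using part 3) of Lemma~\ref{lemH}.
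\end{proof}

When $q\nmid k$, we replace the complete multipartite graph by a regular graph that is close to it.
\begin{lemma}\label{lemgraph}
Let $a$ be a positive even integer and $c=\lceil a/q\rceil$. There is an $a$-regular $d$-partite graph $G$ with parts of size at most $c$ such that
\[|V(G)|=\begin{cases}a+c,&\text{if }q\nmid a+1;\\ a+c+1,&\text{if }q\mid a+1.\end{cases}\]
\end{lemma}
\begin{proof}
A complete multipartite graph with at least two parts, all of the same size, has a perfect matching if its order is even. To obtain one, list the vertices by cycling through the parts and pair consecutive vertices.

Put $r=qc-a$, so that $0\le r<q$. Then $r=1$ exactly when $q\mid a+1$.

Suppose that $r\ne1$. Take the complete $d$-partite graph with $r$ parts of size $c-1$ and $d-r$ parts of size $c$. It has $dc-r=a+c$ vertices. Those in the larger parts have degree $a$, and the $r(c-1)$ vertices in the smaller parts have degree $a+1$. The number $r(c-1)$ is even: if $r$ is odd, then $qc=a+r$ is odd, and so is $c$. If $r(c-1)>0$, then $r\ge2$, and we delete a perfect matching on these vertices.

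Suppose that $r=1$. Then $qc=a+1$ is odd, so $d$ is even. The complete $d$-partite graph with parts of size $c$ is $(a+1)$-regular and has $dc=a+c+1$ vertices. Delete a perfect matching from it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
The lower bound follows from Lemma~\ref{lemGN}, since the spark is an integer.

Put $a=k/2$ and $c=\lceil k/(2q)\rceil$. Note that $a$ is even. We claim that some $\OA(d,k)$ has a $c$-arc. If $k\ge Cq^{31}$, this is Lemma~\ref{lemhalf}. If $k\ge4q^2$ is a power of $2$, let $Q$ be the power of $2$ with $q\le Q<2q$. Then $k/Q>Q$, so Lemma~\ref{lemconic} gives both an $\OA(d,Q)$ with a $1$-arc and an $\OA(d,k/Q)$. By Lemma~\ref{lemprod}, some $\OA(d,k)$ has a $k/Q$-arc, and $k/Q\ge c$.

Apply Lemma~\ref{lemdict} with $t=2$, using part 1) of Lemma~\ref{lemH} and the graph of Lemma~\ref{lemgraph}. If $q\nmid a+1$, we obtain
\[\eta_{\min}(k^2,q)\le2(a+c)=k+2\Big\lceil\frac k{2q}\Big\rceil.\]
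The right side is the least even integer that is at least $L$. If $q\mid a+1$, then $q\ge3$ is odd and $k=2qc-2$, so $L=k+2c$. In this case
\[\eta_{\min}(k^2,q)\le2(a+c+1)=L+2.\qedhere\]
\end{proof}

\end{document}
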